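# Superpolynomial Smoothed Complexity of Lexicographic Local Search on Identical Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search is a standard method for scheduling $n$ jobs on $m$ identical machines. A *$k$-swap* exchanges at most $k$ jobs between two machines. Rohwedder, Safari and Vredeveld proved that, for constant $k$, the smoothed number of $k$-swaps is polynomial if each of them relieves a machine of maximum load. We study the lexicographic version, in which any two machines may balance their loads. For $k=1$, this is the lex-jump algorithm, that is, the better-response dynamics of selfish load balancing.

We prove two lower bounds for $2500\log n\le m\le n^{1/4}$, each holding with probability $1-o(1)$. First, independent *uniform* processing times admit a sequence of $2^{\Omega(\sqrt{m\log n})}$ improving jumps. Second, for every constant $k\ge 19$ and suitable densities bounded by $\phi=n^{O(k)}$, the same bound holds for *every pivot rule*, from an initial schedule chosen after the perturbation. We also show that, for all $2\le m\le n$ and all densities bounded by $\phi$, the longest improving sequence has expected length at most $\phi\cdot n^{O(k)}\cdot 2^{O(\sqrt{km\log m\log n})}$. For constant $k$ and polynomial $\phi$, the exponent of the lower bounds is therefore optimal up to a factor of $O(\sqrt{\log m})$.

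## 1 Introduction

Many hard optimization problems are solved in practice by local search. Its simplest form, *iterative improvement*, replaces the current solution by a better neighbor until it reaches a *local optimum*. When several neighbors are better, a *pivot rule* chooses among them. The number of iterations depends on the neighborhood and on the pivot rule, and also on which neighbors count as better. In this paper, we show that this last choice decides whether random perturbations guarantee fast convergence for a basic scheduling problem.

We consider the problem $P\|C_{\max}$, in which $n$ jobs are assigned to $m$ identical machines so as to minimize the maximum load. A *jump* moves one job to another machine, and a *$k$-swap* exchanges at most $k$ jobs between two machines [13]. There are two usual ways of accepting such a move. The first requires that it relieves a *critical* machine, that is, a machine of maximum load [2, 13, 15]. The second accepts every move that lexicographically decreases the sorted load vector, so that the search continues when the critical machines are stuck. We call such moves *lex-improving*.

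For $k=1$, the second criterion gives the *lex-jump* algorithm [4]. Its steps are the better responses of the load balancing game on identical machines, and its local optima are the pure Nash equilibria of this game [9, 17]. Even-Dar, Kesselman and Mansour [8] showed that best responses with priority to the largest job reach an equilibrium within $n$ steps, whereas other orders can take superpolynomially many steps in the worst case. For $k\ge3$, Rohwedder, Safari and Vredeveld [13] constructed exponentially long sequences of $k$-swaps, even under the first criterion.

*Smoothed analysis*, due to Spielman and Teng [16], asks whether such examples survive random noise. In the model of Beier and Vöcking [1], an adversary chooses a density on $[0,1]$ bounded by $\phi$ for each processing time. The case $\phi=1$ is the uniform average case. Rohwedder, Safari and Vredeveld [14] proved a smoothed bound of $O(m^2\cdot n^{2k+2}\cdot\log m\cdot\phi)$ on the number of $k$-swaps. Their bound covers all initial schedules and all pivot rules, but it requires a critical machine in every step. For lex-jump, Brunsch et al. [4] analyzed the smoothed quality of local optima. Brunsch, Etscheid and Röglin [3] studied the worst-case and smoothed convergence times of specific pivot rules, in this game and under other coordination mechanisms. To our knowledge, it was open whether all lex-improving sequences are short, even for $k=1$ and $\phi=1$.

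We show that they are not, and we nearly determine their length. The following lower bounds hold with probability $1-o(1)$ for $2500\log n\le m\le n^{1/4}$.

* For uniform processing times, there is a sequence of $2^{\Omega(\sqrt{m\log n})}$ lex-improving jumps that starts with all jobs on one machine (Theorem 3.4).
* For every constant $k\ge19$ and suitable densities with $\phi=n^{O(k)}$, there is an initial schedule from which every pivot rule needs $2^{\Omega(\sqrt{m\log n})}$ lex-improving $k$-swaps (Theorem 3.7). This schedule depends on the realized processing times, which the upper bound of [14] also permits.

We complement these results with an upper bound of $\phi\cdot n^{O(k)}\cdot2^{O(\sqrt{km\log m\log n})}$ on the expected length of the longest lex-improving sequence, for all $2\le m\le n$ (Theorem 3.11). For constant $k$ and polynomial $\phi$, the smoothed complexity is thus polynomial if $m=O(\log n/\log\log n)$ and superpolynomial if $m=\omega(\log n)$. For $m=n^{\alpha}$ with fixed $0<\alpha\le1/4$, it is $2^{\widetilde\Theta(\sqrt m)}$. By [8], the bound for every pivot rule cannot hold for $k=1$. We leave it open for $2\le k\le18$.

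Our proofs use several earlier ideas. Michel and Scott [11] used random subset sums [10] to tune a binary counter, and so obtained long 3-FLIP sequences for Max-Cut on a specially designed graph. We tune our constructions in the same spirit, but identical machines offer no graph to design, and a jump moves only one job. Our counter is a walk that resembles the rotor-router model [12], with locks similar to the gadgets of [6]. The upper bound combines the potential function of [14] with a rank argument of the kind used for Max-Cut [7]. Its main new step shows that sequences of low rank are short.

## 2 Preliminaries and Notation

Job $j$ has processing time $p_j$, and we write $p=(p_1,\dots,p_n)$ and $p(S)=\sum_{j\in S}p_j$. A schedule is a partition $(M_1,\dots,M_m)$ of the jobs, and $L_i=p(M_i)$ is the load of machine $i$. We assume $2\le m\le n$. Logarithms are to base 2, and $\mathbf 1_S$ is the incidence vector of $S$.

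A $k$-swap exchanges $A\subseteq M_i$ with $B\subseteq M_{i'}$, where $1\le|A|+|B|\le k$. We call $M_i\setminus A$ and $M_{i'}\setminus B$ the *remainders* of the two machines, and define
$$d=p(A)-p(B),\qquad s=p(M_i\setminus A)-p(M_{i'}\setminus B).$$
The difference $L_i-L_{i'}$ changes from $s+d$ to $s-d$, while the sum of the two loads stays the same. Hence, the swap is *lex-improving* if and only if $ds>0$. Equivalently, it decreases $\sum_iL_i^2$. For a lex-improving swap, we name the machines so that $d,s>0$. The criterion of [14] additionally requires $i$ to be critical.

Let $T$ be the maximum length of a sequence of lex-improving $k$-swaps, over all initial schedules. No schedule can repeat, so $T<m^n$. Let $\delta_{\min}$ be the minimum of $|p(A)-p(B)|$ over all disjoint sets $A,B$ with $1\le|A|+|B|\le k$. There are at most $(3n)^k$ such pairs.

The processing times are drawn independently according to densities $f_j:[0,1]\to[0,\phi]$. We use the following standard fact (see, e.g., [7]).

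**Lemma 2.1.** *Let $c_1,\dots,c_\rho\in\mathbb Z^n$ be linearly independent. The probability that $|c_t\cdot p|\le\alpha$ for all $t$ is at most $(2\alpha\phi)^\rho$.*

*Proof.* Choose $\rho$ coordinates on which the vectors form a nonsingular matrix, and condition on the other coordinates of $p$. The determinant is a nonzero integer, so the event confines the chosen coordinates to a set of volume at most $(2\alpha)^\rho$. Their joint density is at most $\phi^\rho$. ∎

## 3 Smoothed Analysis

In a perturbed instance, $d$ is unlikely to be tiny, since it involves at most $k$ jobs. In contrast, $s$ may involve many jobs and can be exponentially small. In that case, the two machines almost exchange their loads. These steps are the counterpart of the type-1 swaps of [14], and they are responsible for the long sequences.

In Section 3.1, we describe a walk of length at least $2^r$ on a graph with $8r$ arcs. In Sections 3.2 and 3.3, we let the load of one machine follow this walk. This requires about $r$ bits of precision, which we obtain from about $r/\log n$ jobs and machines per arc. Thus, $m$ machines suffice for $r\approx\sqrt{m\log n}$. In Section 3.4, we show that this trade-off is nearly optimal.

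### 3.1 A Long Walk

Let $G$ be the following directed multigraph on the vertices $-r,\dots,r$. For each side $\sigma\in\{+,-\}$ and each $h\in\{1,\dots,r\}$, the *station* $(\sigma,h)$ consists of four parallel arcs $e(\sigma,h,c)$, with $c\in\{0,1,2,3\}$. They join the *inner* vertex $\sigma(h-1)$ and the *outer* vertex $\sigma h$. An arc is *open* if it points outward. Initially, exactly the arcs with $c=0$ are open.

A walker starts at vertex $0$ with an *offset* $\xi=-1$. In each step, it traverses an arc leaving its current vertex, and this arc is then reversed. The traversal is *upward* if it leads to the larger vertex, and *downward* otherwise. The arc $e=e(\sigma,h,c)$ has weight and threshold
$$w_e=(-1)^c\,2^{h-1},\qquad \theta_e=\begin{cases}-\tfrac12&\text{if }\sigma=+,\\ \tfrac12-w_e&\text{if }\sigma=-.\end{cases}$$
An upward traversal adds $w_e$ to the offset, and a downward traversal subtracts it. For a traversal of $e$, let $\xi_e$ denote the offset at the lower end of $e$, that is, before an upward or after a downward traversal. Offsets are integers, so $|\xi_e-\theta_e|\ge1/2$.

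The following pairs of arcs are said to *conflict*:

* (C1) $e(\sigma,h,c)$ and $e(\sigma,h+1,c')$, if $c'\not\equiv\lfloor c/2\rfloor\pmod 2$;
* (C2) $e(+,h,c)$ and $e(-,h,c')$, if $c-c'\equiv2$ or $3\pmod4$.

Every arc conflicts with at most six others. A traversal of $e$ is *legal* if it satisfies two conditions:

* (L1) $\xi_e<\theta_e$ if it is upward, and $\xi_e>\theta_e$ if it is downward;
* (L2) if it opens $e$, then no arc that conflicts with $e$ is open.

First, we show that these rules force a long walk.

**Lemma 3.1.** *There is a walk of at least $2^r$ steps from the initial state in which every step is the unique legal traversal.*

*Proof.* On side $\sigma$, let $\zeta=\sigma\xi$. An outward traversal adds $w_e$ to $\zeta$, and an inward traversal subtracts it. Condition (L1) states that the value of $\zeta$ at the inner end is negative for an outward traversal, and nonnegative for an inward one.

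We define the *excursion* $E(\sigma,h)$ recursively. Traverse the open arc of station $(\sigma,h)$, say with index $c$. If $c$ is odd, perform $E(\sigma,h+1)$. Then return through the arc with index $c+1\bmod 4$. Our walk consists of $2^r-1$ rounds, each of which is $E(+,1)$ followed by $E(-,1)$.

Let $\mu(\sigma,h)$ count the completed excursions $E(\sigma,h)$. While such an excursion is in progress, station $(\sigma,h)$ has no open arc. At all other times, it has exactly one, with index $\mu(\sigma,h)\bmod4$, and $\mu(\sigma,h+1)=\lfloor\mu(\sigma,h)/2\rfloor$. After $t$ rounds, we have $\mu(\sigma,h)=\lfloor t/2^{h-1}\rfloor$. In particular, $E(\sigma,r)$ is performed only once, with $c=0$, so the walk is well defined.

Each round visits the same values of $h$ on both sides. Hence, $\mu(+,h)-\mu(-,h)$ is always $0$ or $1$. It is $0$ during $E(+,h)$ and $1$ during $E(-,h)$. These relations between the counters show that two open arcs never conflict, so (L2) always holds.

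If $E(\sigma,h)$ starts with $\zeta=-2^{h-1}$, then it ends with $\zeta=2^{h-1}$. Indeed, by downward induction on $h$, the values of $\zeta$ are
$$-2^{h-1}\to0\to2^{h-1}\quad(c\text{ even}),\qquad -2^{h-1}\to-2^h\xrightarrow{E(\sigma,h+1)}2^h\to2^{h-1}\quad(c\text{ odd}).$$
Thus, $\xi$ alternates between $-1$ and $1$ at vertex $0$, every excursion starts with the stated value, and (L1) always holds.

It remains to prove uniqueness. At vertex $0$, condition (L1) determines the side, and that side has one open arc at vertex $0$. Now let the walker be at $\sigma h$, during an excursion $E(\sigma,h)$ that began with arc $c$. The open arc of station $(-\sigma,h)$ has index $c$ if $\sigma=+$, and $c+1$ if $\sigma=-$. In both cases, (C2) excludes a return through $c+2$ or $c+3$. The remaining options are to go outward, to return through $c$, and to return through $c+1$.

* If $c$ is even, then $\zeta=0$. Condition (L1) excludes going outward and returning through $c$.
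* If $c$ is odd and $E(\sigma,h+1)$ has not started, then $\zeta=-2^h$. Condition (L1) excludes both returns.
* If $c$ is odd and $E(\sigma,h+1)$ has ended, then $\zeta=2^h$, and (L1) excludes going outward. The index of the open arc of $(\sigma,h+1)$ has changed parity, so (C1) excludes returning through $c$. ∎

The traversals of an arc $e$ alternate in direction. Hence, the number $x_e$ of upward minus downward traversals lies in $\{-1,0,1\}$. The walker is at vertex $\sum_ex_e$, and its offset is $-1+\sum_ex_ew_e$. It follows that errors in the weights do not accumulate along a walk.

**Observation 3.2.** *Suppose that a quantity starts at $H-u$, increases by $\gamma_e$ in each upward traversal of $e$, and decreases by $\gamma_e$ in each downward traversal of $e$. If $|\gamma_e-\alpha-uw_e|\le\eta$ for all $e$, then its value at vertex $v$ with offset $\xi$ is within $8r\eta$ of $H+\alpha v+u\xi$.*

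To realize the weights and thresholds by random jobs, we need a simple variant of Lueker's theorem on random subset sums [10].

**Lemma 3.3.** *Consider $\ell$ groups of $N$ random variables, all independent, each being a sum of $\kappa$ independent uniform variables on $[-\frac12,\frac12]$. Let $|\tau|\le\frac18$ and $0<\eta\le\frac18$. With probability at least*
$$1-\frac{\kappa\ell}{\eta N^\ell}-\frac{2\kappa\ell^2}{N},$$
*we can select one variable from each group so that their sum is within $\eta$ of $\tau$.*

*Proof.* The sum of a fixed selection has a symmetric, log-concave density that is at most $1$ and is supported on an interval of length $\kappa\ell$. At least half of its mass lies outside $[-\frac14,\frac14]$, so the density is at least $1/(2\kappa\ell)$ on this interval. Thus, a fixed selection succeeds with probability $\pi\ge\eta/(\kappa\ell)$.

Let $X$ count the successful selections, so that $\mathbb E(X)=N^\ell\pi$. Disjoint selections are independent, and at most $\ell N^{2\ell-1}$ ordered pairs of selections overlap. Two distinct selections both succeed with probability at most $2\eta\pi$, as we see by revealing last a variable that belongs only to the second one. By Chebyshev's inequality,
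$$\mathbb P(X=0)\le\frac{N^\ell\pi+2\eta\pi\ell N^{2\ell-1}}{N^{2\ell}\pi^2}\le\frac{\kappa\ell}{\eta N^\ell}+\frac{2\kappa\ell^2}{N}.\qquad∎$$

In Sections 3.2 and 3.3, we assume that $n$ is sufficiently large and that $2500\log n\le m\le n^{1/4}$. We set
$$\ell=\Big\lfloor\sqrt{\tfrac{m}{4\log n}}\Big\rfloor,\qquad r=\Big\lfloor\tfrac{\ell\log n}{4}\Big\rfloor,\qquad N=\lfloor\sqrt n\rfloor,\qquad u=\frac{2^{-r}}{n},\qquad\eta=\frac u{n^2}.$$
Then $\ell\ge25$, $8r\ell\le m/2$, $m\ell N\le n^{7/8}$ and $r=\Omega(\sqrt{m\log n})$. Moreover, $u|w_e|$ and $u|\theta_e|$ are at most $1/n$, and $\eta N^\ell\ge n^{0.49\ell-0.25\ell-3}\ge n^3$.

Each construction applies Lemma 3.3 at most $8r+8r\ell\le m$ times, with constant $\kappa$. Every application uses fresh variables, and its target depends only on variables revealed earlier. Therefore, the probability that some application fails is $O(m\ell/n^3+m\ell^2/N)=O(1/\log n)$.

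### 3.2 A Lower Bound for Uniform Processing Times

We represent each arc by $\ell$ jobs, which enter or leave a designated machine one at a time. Each of them has a private second machine, whose load encodes the threshold of the arc.

**Theorem 3.4.** *Let $2500\log n\le m\le n^{1/4}$, and let $p_1,\dots,p_n$ be independent and uniform on $[0,1]$. With probability $1-o(1)$, there is a sequence of $2^{\Omega(\sqrt{m\log n})}$ lex-improving jumps that starts with all jobs on one machine.*

*Proof.* We set aside $m$ pools of $\ell N$ jobs, to which we apply Lemma 3.3 with $\kappa=1$ and the variables $p_j-\frac12$. At least $n/2$ jobs remain. Those of size at most $1/4$ among them form the *reserve*. Its total size has expectation at least $n/64$, and is at least $n/100$ with probability $1-o(1)$.

For each arc $e$, we select from a fresh pool a set $Q_e=\{q_{e,1},\dots,q_{e,\ell}\}$ with
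$$|p(Q_e)-\ell/2-uw_e|\le\eta.$$
We use a machine called the *hub*, a *buffer* machine $b_{e,t}$ for each job $q_{e,t}$, and a machine called the *store*, which holds all unused jobs. These are $8r\ell+2\le m$ machines. If $e$ points downward, then $Q_e$ is on the hub. Otherwise, each job of $Q_e$ is on its buffer. An upward traversal of $e$ moves $q_{e,1},\dots,q_{e,\ell}$ to the hub in this order, and a downward traversal moves them back in reverse order.

Let $H-u$ be the load of the hub in the initial state of the walk. In this state, $4r$ arcs point downward, so $H=2r\ell+o(1)$. For an arc $e$ with lower end $v$, we define
$$\tau_{e,t}=H+v\ell/2+u\theta_e+p(\{q_{e,1},\dots,q_{e,t-1}\})\in[\ell,m].$$
We give $b_{e,t}$ a permanent set of jobs whose total size is within $\eta$ of $\tau_{e,t}$. To do so, we add reserve jobs until the missing amount is at most $\ell/2+1/8$. This amount is then within $1/8$ of $\ell/2$, and we supply it from a fresh pool by Lemma 3.3. The reserve suffices, since the targets sum to at most $m^2\le\sqrt n$.

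Consider the jump of $q_{e,t}$ during the walk of Lemma 3.1. By Observation 3.2, the remainder of the hub has size within $8r\eta$ of $\tau_{e,t}+u(\xi_e-\theta_e)$. Since $(8r+1)\eta<u/2$, it is smaller than the remainder of the buffer if $\xi_e<\theta_e$, and larger if $\xi_e>\theta_e$. By (L1), the job therefore leaves the machine with the larger remainder, and its jump is lex-improving. We obtain at least $\ell\cdot2^r$ such jumps.

Finally, we can build the initial state by jumps from the schedule that has all jobs on the store. These jumps are lex-improving, because the store keeps a load of $\Omega(n)$ while all other loads are at most $m+2$. ∎

Jumps are $k$-swaps, so the theorem bounds $T$ from below for every $k\ge1$. For $m>n^{1/4}$, we can leave the additional machines empty and obtain $T\ge2^{\Omega(n^{1/8})}$.

### 3.3 A Lower Bound for Every Pivot Rule

A pivot rule can avoid the above sequence, since many other jumps are lex-improving as well. We now fix a constant $k\ge19$ and choose densities that exclude all such shortcuts. Each processing time will consist of a large deterministic part, which decides which swaps are possible, and a small part, which decides in which direction they are improving.

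We subdivide each arc of $G$ into a directed path of $\ell$ *segments*, which the walker traverses and reverses one at a time. Vertex $v$ of $G$ gets *height* $v\ell$, and the heights of the two ends of each segment differ by one. We use a hub, a store and a buffer $b_f$ for each segment $f$. Any further machines will stay unchanged. Let $\kappa=k-9$, so that $2\kappa>k$. The jobs are as follows.

* There is one *marker* for the hub and one for each buffer. The *type* of a marker is a vertex of the subdivided graph. It is $0$ for the initial marker of the hub, and the initial head of $f$ for that of $b_f$.
* There is one *key* for each conflicting pair of arcs. It is a key of both arcs.
* For each segment $f$, there are a *tag* $y_f$, $N$ *cargo packs*, and $\ell$ groups of $N$ *ballast packs*. Each of these packs is a set of $\kappa$ jobs.
* For each machine, there is a *filler pack* of at least $k+1$ jobs.

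This requires only $O(kn^{7/8})$ jobs, and we enlarge the filler packs so that there are exactly $n$.

A *selection* chooses, for each segment $f$, one cargo pack $X_f$ and one ballast pack from each group. Given a selection, let $U_f$ consist of $X_f$ and a marker of the upper end of $f$. Let $D_f$ consist of $y_f$ and a marker of the lower end of $f$. Here, any marker of the right type may be used. If $f$ is the outermost segment of an arc $e$, we add the keys of $e$ to $U_f$ on side $+$, and to $D_f$ on side $-$. We have $|U_f|+|D_f|\le\kappa+3+6=k$.

A schedule *represents* a state of the walk if the following holds.

* Every machine holds its filler pack, and the store holds all unselected packs.
* Buffer $b_f$ holds its selected ballast packs. It also holds $U_f$ if $f$ points upward, and $D_f$ if $f$ points downward.
* The hub holds a marker of the current vertex, and all remaining keys, tags and selected cargo packs.

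The initial state has such a schedule, since its open arcs do not conflict. A traversal of $f$ corresponds to the exchange of $U_f$ and $D_f$ between the hub and $b_f$, which we call the *$f$-swap*. Note that the keys of an open arc lie on the buffer of its outermost segment.

First, we choose the deterministic parts $\hat p_j$, which we call *coarse sizes*.

**Lemma 3.5.** *There are positive integers $\hat p_j\le n^{O(k)}$, equal for markers of the same type, with the following properties for every selection.*

1. *We have $\hat p(U_f)=\hat p(D_f)$ for all $f$, and all machines have the same coarse load in the initial schedule.*
2. *In a schedule that represents a state, every $k$-swap with $\hat p(A)=\hat p(B)$ either exchanges just two markers of the same type, or is the $f$-swap for a segment $f$ leaving the current vertex.*

*Proof.* Let $R=2(3n)^k$. We introduce a parameter in $\{1,\dots,R\}$ for each marker type, each key, each tag, and each job of a pack other than its last job. The coarse size of such a job is its parameter, increased by $nR$ in the case of a tag. The last job of each pack is determined as follows. A cargo pack of $f$ has the total that makes $\hat p(U_f)=\hat p(D_f)$. A ballast pack has total $nR$. A filler pack brings the initial coarse load of its machine to $3n^2R$.

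Alternative packs have equal totals, so these definitions do not depend on the selection. All jobs other than the last jobs of filler packs have sizes in $[1,2nR]$. Hence, those last jobs have positive sizes as well. This proves the first property.

For disjoint sets $A,B$, the difference $\hat p(A)-\hat p(B)$ is an affine function of the parameters. Unless it is identically zero, it vanishes with probability at most $1/R$ for independent uniform parameters. We can therefore fix the parameters so that, whenever $1\le|A|+|B|\le k$, the difference vanishes only if it is identically zero.

Consider a $k$-swap for which it is identically zero. The parameter of a job in a pack occurs only in this job and, with the opposite sign, in the last job of the pack. Thus, each pack lies in $A$, lies in $B$, or is disjoint from both. Since at most $k$ jobs move, no filler pack and at most one other pack is involved.

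Suppose that no cargo pack is involved. Then the parameter of a key or a tag cannot cancel, so neither occurs, and the markers must cancel each other. A ballast pack would leave the constant $\pm nR$, so none occurs. As each machine has at most one marker, the swap exchanges two markers of the same type.

Otherwise, we may assume that $A$ contains a cargo pack $X$ of a segment $f$. The parameters in $\hat p(X)$ cancel only if $A\setminus X=U_f\setminus X_f$ and $B=D_f$. In particular, $A$ contains a marker. The store has no marker, so $X=X_f$. The two machines hold $X_f$ and $y_f$, and are therefore the hub and $b_f$. The marker of $b_f$ belongs to the head of $f$, so that of the hub belongs to its tail. ∎

We now define the densities. Let
$$Zp_j=3n^2\,\hat p_j+o_j+\nu_j,$$
where $o_j$ is $k$ times the height of the type of $j$ if $j$ is a marker, and $o_j=0$ otherwise. The *noise* terms $\nu_j$ are independent. They are uniform on $[-\frac12,\frac12]$ for cargo jobs, on $[-\frac n2,\frac n2]$ for ballast jobs, and on $[0,n^{-2}]$ for all other jobs. A suitable $Z=n^{O(k)}$ places all processing times in $(0,1]$, with densities at most $\phi=Zn^2=n^{O(k)}$. From now on, we measure sizes in units of $1/Z$.

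Next, we make the selection so that the $f$-swaps obey the thresholds.

**Lemma 3.6.** *With probability $1-o(1)$, there is a selection with the following property. In any traversal of an arc $e$, each of its $f$-swaps is lex-improving if and only if the traversal satisfies (L1).*

*Proof.* Let $\nu(S)$ be the total noise of the jobs in $S$ that are not markers, and let $\gamma_f=\nu(U_f)-\nu(D_f)$. We always have $p(U_f)-p(D_f)\ge k-\kappa/2-1>0$. Hence, an $f$-swap is lex-improving if and only if the machine that gives away $U_f$ has the larger remainder. The two remainders have the same coarse size and contain no markers, so it suffices to compare their noise.

We first reveal the noise of all jobs outside the cargo and ballast packs. For each arc $e$, we apply Lemma 3.3 to the cargo packs of its $\ell$ segments, and select them so that
$$\Big|\sum_{f\in e}\gamma_f-uw_e\Big|\le\eta.$$
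The lemma applies because the tags and keys contribute at most $(\ell+6)/n^2$ in absolute value.

Let $H-u$ be the initial value of $\nu$ on the hub. For a segment $f$ of $e$, we define
$$\tau_f=H+u\theta_e+\sum_{f'\in e\text{ below }f}\gamma_{f'}-\nu(D_f).$$
We have $|\tau_f|=O(km)=o(n)$, and a filler pack has noise at most $1/n$. We can therefore apply Lemma 3.3 to the noise of the ballast packs of $f$, divided by $n$. We select them so that the remainder of $b_f$ has noise within $n\eta$ of $\tau_f$.

Consider a traversal of $e$. By Observation 3.2 with $\alpha=0$, the value of $\nu$ on the hub at the lower end of $e$ is within $8r\eta$ of $H+u\xi_e$. Hence, in the $f$-swap, the remainder of the hub has noise within $8r\eta$ of $\tau_f+u(\xi_e-\theta_e)$. Since $(8r+n)\eta<u/2$, the buffer has the larger remainder if $\xi_e<\theta_e$, and the hub has the larger remainder if $\xi_e>\theta_e$. The set $U_f$ is given away by the buffer in an upward traversal, and by the hub in a downward traversal. ∎

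**Theorem 3.7.** *Let $k\ge19$ be constant and let $2500\log n\le m\le n^{1/4}$. There are densities bounded by $\phi=n^{O(k)}$ for which the following holds with probability $1-o(1)$. There is an initial schedule from which every sequence of lex-improving $k$-swaps that ends in a local optimum has length $2^{\Omega(\sqrt{m\log n})}$.*

*Proof.* We take the selection of Lemma 3.6 and the schedule that represents the initial state. We show by induction that the search follows the walk of Lemma 3.1.

As long as all coarse loads are equal, any two loads differ by at most $\sum_j|o_j+\nu_j|\le n^2$. A swap with $\hat p(A)\ne\hat p(B)$ has $|d|\ge2n^2>|d+s|$, so it is not lex-improving. By Lemma 3.5, every lex-improving swap thus either exchanges two markers of the same type, or is an $f$-swap at the current vertex. Both preserve the coarse loads, and the former does not change the represented state.

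Suppose that the walker is at a vertex of $G$, and let $e$ be an arc leaving it. If $e$ points outward, the hub needs no keys to traverse it. If $e$ points inward, the first swap requires that the hub holds all keys of $e$, which is the case exactly if no conflicting arc is open. Thus, the first swap of $e$ is available if and only if (L2) holds. By Lemma 3.6, it is then lex-improving if and only if (L1) holds. So the walker can enter precisely the arc prescribed by Lemma 3.1.

In the interior of this arc, there are two $f$-swaps to consider. The one that continues the traversal is available, and it is lex-improving by Lemma 3.6. The other has the same two remainders as the previous $f$-swap but moves $U_f$ in the opposite direction, so it is not lex-improving.

Consequently, the search can neither leave the walk nor stop before its end, and it performs at least $\ell\cdot2^r$ swaps. ∎

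### 3.4 An Upper Bound

We return to arbitrary $k\ge1$, $2\le m\le n$, and arbitrary densities bounded by $\phi$. Let $d_t$ and $s_t$ be the values of $d$ and $s$ in iteration $t$. The first lemma is the potential argument of [14], which does not need a critical machine.

**Lemma 3.8.** *Every lex-improving sequence satisfies $\sum_t\min\{d_t,s_t\}\le mn/2$.*

*Proof.* Let $\Phi=\sum_{i<i'}|L_i-L_{i'}|$, so that $0\le\Phi\le mn$. In one iteration, the term of the two machines involved decreases by $(s+d)-|s-d|=2\min\{d,s\}$. Their loads move closer together and keep their sum. By convexity, the sum of their distances to any third load does not increase. ∎

An *$\varepsilon$-phase* is a lex-improving sequence with $\sum_t\min\{d_t,s_t\}\le\varepsilon$. We study such a phase under the assumption $\delta_{\min}>2\varepsilon$, so that the minimum is always $s_t$.

Let $x_1\le\dots\le x_m$ be the loads at the start of the phase. We place the machine with load $x_a$ on *level* $a$, and in each iteration we let the two machines involved exchange their levels. Suppose that in iteration $t$, machine $i_t$ on level $a_t$ gives $A_t$ to machine $i'_t$ on level $b_t$ and receives $B_t$. Then the load on level $a_t$ decreases by $s_t$, and the load on level $b_t$ increases by $s_t$. With $g_t=\mathbf 1_{A_t}-\mathbf 1_{B_t}$, we get
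$$|x_{a_t}-x_{b_t}-g_t\cdot p|\le2\varepsilon.\tag{1}$$
Since $g_t\cdot p\ge\delta_{\min}>2\varepsilon$, this implies $a_t>b_t$.

Consider the multigraph on the levels that has an edge $a_tb_t$ for each iteration, and fix a spanning forest. We define vectors $y_a\in\mathbb Z^n$ by setting $y_a=0$ for one level in each component, and requiring $y_{a_t}-y_{b_t}=g_t$ on the forest edges. Their entries are at most $m-1$ in absolute value. The *cycle vector* of iteration $t$ is $c_t=y_{a_t}-y_{b_t}-g_t$. Summing (1) along the cycle that edge $t$ closes in the forest gives
$$|c_t\cdot p|\le2m\varepsilon.\tag{2}$$
Let $W$ be the span of the cycle vectors. We call $\dim W$ the *rank* of the phase.

Next, we show that a phase of low rank is short, however small the values $s_t$ are. The idea is to replace them by values that are at least $1$ and satisfy the same linear relations. This is a standard use of basic solutions (compare [5]). The point here is that all but $\dim W$ columns of the system form a totally unimodular matrix.

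**Lemma 3.9.** *If $\delta_{\min}>2\varepsilon$, then an $\varepsilon$-phase of rank $\rho\le m$ has fewer than $(3m)^{2\rho+5}$ iterations.*

*Proof.* Let $M_i(t)$ be the set of jobs of machine $i$ at the start of iteration $t$. If $a$ is its level at that time, let $h_i(t)=\mathbf 1_{M_i(t)}-y_a$. The entries of this vector are at most $m$ in absolute value. Iteration $t$ adds $c_t$ to $h_{i_t}$ and subtracts it from $h_{i'_t}$. Hence, $h_i(t)-h_i(1)\in W$ for all $i$ and $t$.

We have $s_t=v_t\cdot p$, where
$$v_t=\mathbf 1_{M_{i_t}(t)\setminus A_t}-\mathbf 1_{M_{i'_t}(t)\setminus B_t}=h_{i_t}(t)-h_{i'_t}(t)+c_t.$$
Therefore, $z_t=v_t-h_{i_t}(1)+h_{i'_t}(1)$ is an integer vector in $W$, with entries at most $2m+1$ in absolute value.

Choose a set $J$ of $\rho$ jobs such that the restriction $z\mapsto z|_J$ is injective on $W$. Then there is a vector $\beta\in\mathbb R^J$ with $z\cdot p=z|_J\cdot\beta$ for all $z\in W$. Let $\Gamma$ be the integer matrix with $m+\rho\le2m$ columns and rows
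$$\Gamma_t=\big(\mathbf 1_{\{i_t\}}-\mathbf 1_{\{i'_t\}},\ z_t|_J\big).$$
The vector $q^0=(h_1(1)\cdot p,\dots,h_m(1)\cdot p,\beta)$ satisfies $\Gamma_tq^0=s_t>0$ for all $t$. By scaling, the system $\Gamma q\ge\mathbf 1$ is feasible.

The first $m$ columns of $\Gamma$ form the incidence matrix of a directed graph, which is totally unimodular. Expanding a subdeterminant along one of the other columns costs a factor of at most $2m(2m+1)\le5m^2$. Thus, all subdeterminants of $\Gamma$ are at most $\Delta=(5m^2)^\rho$ in absolute value. By Cramer's rule, a minimal face of $\{q:\Gamma q\ge\mathbf 1\}$ contains a point $q$ with $\|q\|_\infty\le2m\Delta$.

Now consider the vector $\lambda=\sum_t(a_t-b_t)\Gamma_t$. For a machine $i$, the entry $\lambda_i$ telescopes to the initial minus the final level of $i$, so $|\lambda_i|\le m$. In iteration $t$, the two remainders exchange their levels, while the jobs of $A_t\cup B_t$ keep theirs. Hence, entry $j$ of $\sum_t(a_t-b_t)v_t$ is the initial minus the final level of job $j$. It follows that the entries of
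$$\sum_t(a_t-b_t)z_t=\sum_t(a_t-b_t)v_t-\sum_{i=1}^m\lambda_ih_i(1)$$
are at most $m+m^3$ in absolute value, and so $\|\lambda\|_\infty\le2m^3$. Since $a_t-b_t\ge1$ and $\Gamma_tq\ge1$, the number of iterations is at most
$$\lambda\cdot q\le2m\cdot2m^3\cdot2m\Delta<(3m)^{2\rho+5}.\qquad∎$$

On the other hand, a phase of high rank is unlikely to exist. The cycle vectors do not refer to the initial schedule, so we need no union bound over schedules. Let $K=m^2(3n)^k$.

**Lemma 3.10.** *Let $\rho\in\{1,\dots,m\}$ and $\varepsilon>0$. The probability that $\delta_{\min}\le2\varepsilon$, or that some $\varepsilon$-phase has rank at least $\rho$, is at most $8m\phi\varepsilon\cdot K^{2m/\rho}$.*

*Proof.* By Lemma 2.1, we have $\mathbb P(\delta_{\min}\le2\varepsilon)\le4\varepsilon\phi(3n)^k$. Suppose that $\delta_{\min}>2\varepsilon$ and that some $\varepsilon$-phase has rank at least $\rho$. We list the triples $(a_t,b_t,g_t)$ of its forest edges, followed by those of $\rho$ iterations with linearly independent cycle vectors. This list has at most $2m-1$ entries and determines the $\rho$ vectors.

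There are at most $K^{2m}$ such lists. By (2) and Lemma 2.1, the probability that one of them occurs is at most
$$\min\{1,\ K^{2m}(4m\varepsilon\phi)^\rho\}\le4m\varepsilon\phi\cdot K^{2m/\rho}.$$
Adding the two bounds proves the lemma. ∎

Finally, we balance the bounds of Lemmas 3.9 and 3.10.

**Theorem 3.11.** *Let $k\ge1$ and $2\le m\le n$, and let $p_1,\dots,p_n$ be drawn independently according to densities $f_1,\dots,f_n:[0,1]\to[0,\phi]$. Then the maximum length $T$ of a sequence of lex-improving $k$-swaps satisfies*
$$\mathbb E(T)\le\phi\cdot n^{O(k)}\cdot2^{O(\sqrt{km\log m\log n})}.$$

*Proof.* Let $\rho=\min\{m,\lceil\sqrt{km\log n/\log m}\,\rceil\}$ and $\Lambda=(3m)^{2\rho+5}$. If $T\ge t\Lambda$ for a positive integer $t$, then a longest sequence contains $t$ disjoint blocks of $\Lambda$ consecutive iterations. By Lemma 3.8, one of them is an $\varepsilon$-phase for $\varepsilon=mn/(2t)$. By Lemma 3.9, the event of Lemma 3.10 then occurs. Therefore,
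$$\mathbb E(T)\le\Lambda\Big(1+\sum_{t=1}^{m^n}\frac{4m^2n\phi\cdot K^{2m/\rho}}{t}\Big)=O\big(\Lambda\cdot K^{2m/\rho}\cdot m^2\cdot n^2\cdot\log m\cdot\phi\big).$$
By the choice of $\rho$, we have $\log\Lambda=O(\sqrt{km\log m\log n}+\log m)$. Moreover, $\log K=O(k\log n)$. Hence, $K^{2m/\rho}$ is $n^{O(k)}$ if $\rho=m$, and $2^{O(\sqrt{km\log m\log n})}$ otherwise. ∎
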